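# Optimality Conditions for Convex-Valued Set Optimization using Finite Test Sets and Pointwise Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

For set optimization problems with convex compact values in $\mathbb R^m$, Baier, Eichfelder and Gerlach proved a necessary optimality condition which requires difference quotients of Steiner points to converge uniformly over a continuum of directions. We study how much of this uniformity is needed.

Under a boundedness assumption, it suffices at step size $\lambda$ to evaluate the support function in finitely many directions. These depend on the objective map only through its value at the candidate point. Up to an arbitrarily slowly growing factor their number is $O(\lambda^{-(m-1)/2})$, and the exponent is optimal. We then show that pointwise derivatives of the support functions give a necessary condition for all maps with a prescribed value if and only if this value is polyhedral relative to the order. This holds for the $\ell$-less and $u$-less relations with any closed, convex, pointed and solid cone, and for the set less relation when the cone is also polyhedral. At polyhedral values the pointwise derivatives give the exact rate of descent. For polyhedral cones, they cannot exclude a point with any other value, even among Lipschitz maps.

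**Key Words:** Set optimization, Set relation, Support function, Steiner point, Directional derivative, Optimality condition, Polyhedral set

**Mathematics subject classifications (MSC 2020):** 49J53, 90C46, 52A27, 26E25

## 1 Introduction.

In the set approach to set optimization, the values of a set-valued objective map are compared as whole sets. The usual choices are the $\ell$-less, the $u$-less and the set less order relation, see [1]. For convex compact sets, each of these relations amounts to a continuum of inequalities between support functions, one for each direction $l$ in a compact set [2]. A descent step has to satisfy all of them at once.

Jahn [3] defined a directional derivative for maps with strictly convex values by differentiating the supporting point for each $l$ separately. Baier, Eichfelder and Gerlach [4] treated arbitrary convex compact values by means of the Steiner points of the supporting faces. Their main result [4, Theorem 4.14] says that at a minimal solution, along any feasible ray, at least one of the signed support values has a nonnegative derivative. It assumes that the difference quotients of the Steiner points converge uniformly in $l$, and they point out that Jahn's proof needs uniformity too. This assumption can fail already for a segment whose endpoints move along polynomial curves (Example 4.8).

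Other optimality conditions use a modified Demyanov difference [5], a Hausdorff-type distance [6], or a derivative in a normed embedding space [7]. Bouza, Quintana, Tammer and Tuan [8] proved coderivative Fermat rules for locally Lipschitz maps. Crespi, Rocca and Schrage [9, Theorem 3.5] obtained a pointwise condition for the $\ell$-less relation, provided that all scalarizations are radially lower semicontinuous and semistrictly quasiconvex. Finitely many scalarizations are used in [10, 11] to approximate solution sets, and comparisons of two polyhedral sets are reduced to linear programs in [12].

We take a different route and ask what the geometry of the single value $F(\bar x)$ implies when the other values are arbitrary convex compact sets. There are two main results.

The first, Theorem 4.1, contains [4, Theorem 4.14] and assumes only boundedness in place of differentiability. It recovers the exact rate of descent from finite test sets of directions. Their size is controlled by the complexity of approximating $F(\bar x)$ by polyhedra. For the $\ell$-less and $u$-less relations, the same quantity gives a lower bound at every value (Proposition 4.2).

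The second, Theorems 4.3 to 4.5, identifies the values at which uniformity can be dropped altogether. At polyhedral values, pointwise Dini derivatives suffice under a pointwise bound on the quotients, with no continuity or generalized convexity of the map. At every other value the pointwise condition fails for some map. For the set less relation we prove this converse only for polyhedral cones. For such cones and all three relations, every Lipschitz map has, at a non-polyhedral value, the same pointwise Steiner derivatives as a Lipschitz map for which the point is a strict local minimal solution. This dichotomy resembles the Gale–Klee–Rockafellar theorem and its converse by Ernst [13]. To our knowledge, both results are new.

Section 2 fixes the notation. In Section 3 we construct the test sets, and also deformations of a convex set which no fixed direction detects. Section 4 contains the optimality conditions, examples, and a comparison with [3, 4].

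## 2 Notation and basic results.

We write $\mathcal C(\mathbb R^m)$ for the family of nonempty convex compact subsets of $\mathbb R^m$, $d_H$ for the Hausdorff distance, $\mathcal B(c,r)$ for a closed Euclidean ball, and $|L|$ for the cardinality of $L$. The *support function* and the *supporting faces* of a nonempty compact set $A$ are
$$\delta^*(l,A):=\max_{a\in A}l^\top a,\qquad Y(l,A):=\{a\in A\mid l^\top a=\delta^*(l,A)\}.$$
The *Steiner point* of $A\in\mathcal C(\mathbb R^m)$ is
$$\operatorname{St}(A):=\frac1{\mathcal V_m}\int_{S_{m-1}}\delta^*(v,A)\,v\,dv,\tag{1}$$
where $S_{m-1}$ is the unit sphere and $\mathcal V_m$ is the volume of the unit ball. It belongs to $A$, so $l^\top\operatorname{St}(Y(l,A))=\delta^*(l,A)$. For fixed $l$, both $\delta^*(l,\cdot)$ and $\operatorname{St}(Y(l,\cdot))$ preserve Minkowski combinations with nonnegative coefficients. For fixed $A$, the face $Y(l,A)$ is a singleton for almost all $l$. For these facts see [14].

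**Assumption 1.** *Let $m\ge2$, let $C\subset\mathbb R^m$ be a closed, convex and pointed cone, let $e\in\operatorname{int}C$, and let $\diamond\in\{\ell,u,s\}$.*

This assumption is in force throughout. We put
$$\mathcal T_u:=\{l\mid l^\top e=1,\ l^\top c\ge0\text{ for all }c\in C\},\qquad \mathcal T_\ell:=-\mathcal T_u,\qquad \mathcal T_s:=\mathcal T_\ell\cup\mathcal T_u,$$
and $\operatorname{sign}(l):=l^\top e$ for $l\in\mathcal T_s$. The sets $\mathcal T_\ell$ and $\mathcal T_u$ are convex, compact and of dimension $m-1$. The index sets of [4] are their radial projections to the sphere, which changes neither faces nor signs. For $m=1$ these sets would be finite, and uniformity would be automatic.

The order relations are
$$B\preceq_\ell A\Leftrightarrow A\subset B+C,\qquad B\preceq_uA\Leftrightarrow B\subset A-C,$$
and $B\preceq_sA$ means that both hold. For $A,B\in\mathcal C(\mathbb R^m)$ define
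$$\varphi_{B,A}(l):=\operatorname{sign}(l)\big(\delta^*(l,B)-\delta^*(l,A)\big),\qquad \Delta_\diamond(B,A):=\max_{l\in\mathcal T_\diamond}\varphi_{B,A}(l).$$
By [2], see also [4, Lemma 3.11],
$$B\preceq_\diamond A\iff\Delta_\diamond(B,A)\le0.\tag{2}$$
Since $\varphi_{B-re,A}=\varphi_{B,A}-r$, it follows that
$$\Delta_\diamond(B,A)=\min\{r\in\mathbb R\mid B-re\preceq_\diamond A\}.\tag{3}$$
Thus $\Delta_\diamond$ is a scalarization of Gerstewitz type, cf. [15].

**Definition 2.1.** A set $A\in\mathcal C(\mathbb R^m)$ is *$\ell$-polyhedral* if $A+C=\operatorname{co}P+C$ for a finite set $P\subset A$. It is *$u$-polyhedral* if $A-C$ is a polyhedron, and *$s$-polyhedral* if it has both properties.

If $C$ is polyhedral, every polytope has all three properties.

**Lemma 2.2.** *Let $A\in\mathcal C(\mathbb R^m)$.*

(a) *$A$ is $\ell$-polyhedral if and only if $\delta^*(\cdot,A)=\delta^*(\cdot,P)$ on $\mathcal T_\ell$ for a finite $P\subset A$.*

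(b) *If $C$ is polyhedral and $\delta^*(\cdot,A)=\delta^*(\cdot,P)$ on $\mathcal T_u$ for a finite $P\subset A$, then $A$ is $u$-polyhedral.*

(c) *If $A$ is $u$-polyhedral, then the suitably scaled outer facet normals of $A-C$ form a finite set $E(A)\subset\mathcal T_u$, and $\Delta_u(B,A)=\max_{E(A)}\varphi_{B,A}$ for all $B\in\mathcal C(\mathbb R^m)$.*

*Proof.* By (2), the equalities in (a) and (b) mean $A+C=\operatorname{co}P+C$ and $A-C=\operatorname{co}P-C$, respectively. In (c), a facet normal is bounded above on $A-C$. Hence it is nonnegative on $C$ and can be scaled to lie in $\mathcal T_u$. We obtain $A-C=\{y\mid l^\top y\le\delta^*(l,A)\text{ for all }l\in E(A)\}$, and (3) gives the claim. $\square$

For a finite set $P$, the convex compact sets $\{l\in\mathcal T_\ell\mid l^\top a=\delta^*(l,P)\}$, $a\in P$, cover $\mathcal T_\ell$. We call those of dimension $m-1$ the *cells* of $P$. Their union is closed and dense in $\mathcal T_\ell$, so the cells alone cover $\mathcal T_\ell$.

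## 3 Test sets and invisible deformations as tools in set optimization

We first show how a fixed set can be compared with other sets through finitely many directions. Afterwards we show that, for non-polyhedral sets, fixed directions can miss a first-order change.

### 3.1 Finite test sets.

Fix $R\ge1$ and the cylinder $Z:=\mathcal B(0,R)+\mathbb Re$. We call $B\in\mathcal C(\mathbb R^m)$ *admissible* if $Y(l,B)\cap Z\ne\emptyset$ for all $l\in\mathcal T_\diamond\cap\mathcal T_u$. This holds whenever $B\subset Z$, and it is no restriction for $\diamond=\ell$.

**Definition 3.1.** Let $A\in\mathcal C(\mathbb R^m)$, $A\subset Z$ and $\varepsilon>0$. We denote by $N_\ell(A,\varepsilon)$ the least cardinality of a set $P\subset A$ with
$$\delta^*(l,A)\le\delta^*(l,P)+\varepsilon\quad\text{for all }l\in\mathcal T_\ell,\tag{4}$$
and by $N_u(A,\varepsilon)$ the least cardinality of a set $E\subset\mathcal T_u$ with
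$$\Delta_u(\{y\},A)\le\max_E\varphi_{\{y\},A}+\varepsilon\quad\text{for all }y\in Z.\tag{5}$$
Finally, $N_s:=N_\ell+N_u$.

So $N_\ell$ counts the vertices of an inner approximation and $N_u$ the facets of an outer one. The next lemma adapts the classical estimates of Dudley [16] and of Bronshtein and Ivanov [17], and the proof follows their idea.

**Lemma 3.2.** *Let $A\in\mathcal C(\mathbb R^m)$, $A\subset Z$ and $0<\varepsilon\le1$. Then $N_\diamond(A,\varepsilon)\le c\,\varepsilon^{-(m-1)/2}$ with $c=c(C,e,R)$. For the unit ball the reverse inequality holds with another positive constant. If $A$ is $\diamond$-polyhedral, then $N_\diamond(A,\cdot)$ is bounded.*

*Proof.* For $N_\ell$, consider the pairs $(l,y)$ with $l\in\mathcal T_\ell$ and $y\in Y(l,A)$. Two such pairs satisfy
$$[\delta^*(l,A)-l^\top y']+[\delta^*(l',A)-l'^\top y]=(l-l')^\top(y-y').$$
For $N_u$, consider the pairs $(l,y)$ in which $y\in Z$ and $l$ maximizes $\varphi_{\{y\},A}$ over $\mathcal T_u$. Two such pairs satisfy
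$$[\varphi_{\{y\},A}(l)-\varphi_{\{y\},A}(l')]+[\varphi_{\{y'\},A}(l')-\varphi_{\{y'\},A}(l)]=(l-l')^\top(y-y').$$
All four brackets are nonnegative. Let $\pi$ be the orthogonal projection onto $e^\perp$. As $l-l'\in e^\perp$, the right-hand sides are at most $\frac14\|\pi(l+y)-\pi(l'+y')\|^2$. In either case the points $\pi(l+y)$ form a bounded subset of $e^\perp$. This subset contains a $2\sqrt\varepsilon$-net with $O(\varepsilon^{-(m-1)/2})$ elements. The corresponding points $y'$ satisfy (4), and the corresponding directions $l'$ satisfy (5).

Let $A$ be the unit ball. For $l\in\mathcal T_s$ and $\|y\|\le1$, the inequality $\|l\|-l^\top y\le\varepsilon$ implies $\|y-l/\|l\|\|^2\le2\varepsilon\|e\|$. Apply this to (4), and to (5) with $y$ in the radial projection of $\mathcal T_u$. In both cases a fixed subset of the sphere of positive measure is covered by $|P|$, respectively $|E|$, balls of radius $\sqrt{2\varepsilon\|e\|}$. This gives the lower bound. The last assertion follows from Lemma 2.2. $\square$

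The $\ell$-less relation leads to the maximization of concave functions over cells, and their maxima need not lie at vertices. We handle this with a quantitative relative of the convergence theorem for convex functions [18, Theorem 10.8]. The standard normalization by a simplex of almost maximal volume makes the bound independent of the shape of the cell.

**Lemma 3.3.** *Let $Q$ be a convex compact set of dimension $m-1$ and let $\mathcal D\subset Q$ be dense. There are a finite set $V$ and sets $L_k$, $k\in\mathbb N$, with $V\subset L_k\subset\mathcal D$ and $|L_k|\le(16mk)^{m-1}$, such that every concave $\psi\colon Q\to\mathbb R$ satisfies*
$$\sup_Q\psi\le\Big(1+\frac1k\Big)\max_{L_k}\psi-\frac1k\min_V\psi.\tag{6}$$

*Proof.* Put $p:=m-1$. Choose a simplex with vertex set $V\subset\mathcal D$ whose volume is at least half the largest volume of a simplex in $Q$. Use affine coordinates in which $V$ consists of $0$ and the unit vectors of $\mathbb R^p$. Replacing the $i$-th unit vector by $z\in Q$ multiplies the volume by $|z_i|$. Hence
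$$[0,1/p]^p\subset\operatorname{co}V\subset Q\subset[-2,2]^p.$$
Let $\theta:=1/(k+1)$ and divide $[-2,2]^p$ into cubes of side $\theta/(2p)$. Let $L_k$ consist of $V$ and of one point of $\mathcal D$ from each cube contained in $Q$. Then $|L_k|\le m+(16pk)^p\le(16mk)^p$.

For $z\in Q$, the set $(1-\theta)z+\theta\operatorname{co}V\subset Q$ contains an axis-parallel cube of side $\theta/p$. It therefore contains a cube of the grid, and thus a point $w\in L_k$. Concavity gives $\psi(w)\ge(1-\theta)\psi(z)+\theta\min_V\psi$, which implies (6). $\square$

**Theorem 3.4.** *Let $A\in\mathcal C(\mathbb R^m)$, $A\subset Z$, $\varepsilon>0$ and $k\in\mathbb N$.*

(a) *There is a set $L\subset\mathcal T_\diamond$ with $|L|\le(16mk)^{m-1}N_\diamond(A,\varepsilon)$ such that every admissible $B$ satisfies*
$$0\le\Delta_\diamond(B,A)-\max_L\varphi_{B,A}\le2\varepsilon+\frac2k\max_L|\varphi_{B,A}|.\tag{7}$$

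(b) *Let $\emptyset\ne L\subset\mathcal T_\diamond$ and $|L|<N_\diamond(A,\varepsilon)$, where for $\diamond=s$ we require $|L|<N_\ell(A,\varepsilon)$. Then there is $B\in\mathcal C(\mathbb R^m)$ with $B\subset Z$, $\varphi_{B,A}=0$ on $L$, and $\Delta_\diamond(B,A)>\varepsilon$.*

*Proof.* (a) Only the second inequality needs a proof. Write $\varphi:=\varphi_{B,A}$.

For $\diamond=\ell$, take a smallest $P$ with (4), and let $L$ be the union of the sets $L_k$ of Lemma 3.3 over the cells of $P$. The function $\psi:=\delta^*(\cdot,P)-\delta^*(\cdot,B)$ is concave on each cell, and $\psi\le\varphi\le\psi+\varepsilon$. By (6),
$$\Delta_\ell(B,A)\le\varepsilon+\Big(1+\frac1k\Big)\max_L\varphi-\frac1k\Big(\min_L\varphi-\varepsilon\Big),$$
and (7) follows.

For $\diamond=u$, let $L$ be a smallest set with (5). Choose a maximizer $l$ of $\varphi$ on $\mathcal T_u$ and a point $y\in Y(l,B)\cap Z$. Then
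$$\Delta_u(B,A)=\varphi_{\{y\},A}(l)\le\max_L\varphi_{\{y\},A}+\varepsilon\le\max_L\varphi+\varepsilon.$$
For $\diamond=s$, take the union of the two sets.

(b) For $\diamond\in\{\ell,s\}$, the set $P:=\{\operatorname{St}(Y(l,A))\mid l\in L\}$ violates (4), and $B:=\operatorname{co}P$ has the required properties. For $\diamond=u$, some $y\in Z$ violates (5) with $E=L$. Put $r:=\max_L\varphi_{\{y\},A}$ and $B:=\operatorname{co}(A\cup\{y-re\})$. Then $\varphi_{B,A}=\max\{0,\varphi_{\{y\},A}-r\}$ on $\mathcal T_u$, which proves the claim. $\square$

### 3.2 Invisible deformations of non-polyhedral sets.

**Definition 3.5.** A map $H\colon[0,\infty)\to\mathcal C(\mathbb R^m)$ with $H(0)=A$ is a *$\diamond$-invisible deformation* of $A$ if $\Delta_\diamond(H(t),A)\ge t$ for all small $t>0$, while
$$\delta^*(l,H(t))=\delta^*(l,A)+o(t)\quad\text{as }t\to0^+\text{ for each fixed }l\in\mathcal T_\diamond.$$
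It is *strong* if, in addition, $H$ is Lipschitz with respect to $d_H$ and $\operatorname{St}(Y(l,H(t)))=\operatorname{St}(Y(l,A))+o(t)$ for each fixed $l\in\mathbb R^m\setminus\{0\}$.

We shall modify $A$ near an exposed point which changes with $t$. The difficulty is that one face may contain infinitely many of these points, and its Steiner point must still move by only $o(t)$. Two lemmas provide a suitable choice of points. The first is a version of the local characterizations of polyhedrality by Klee [19] and Durier [20].

**Lemma 3.6.** *Let $Q\subset\mathbb R^m$ be a polytope and $A\in\mathcal C(\mathbb R^m)$. Suppose that every $l^*\in Q$ has a neighborhood $U$ with $Y(l,A)\cap Y(l^*,A)\ne\emptyset$ for all $l\in U\cap Q$. Then $\delta^*(\cdot,A)=\delta^*(\cdot,P)$ on $Q$ for a finite $P\subset A$.*

*Proof.* The two faces intersect if and only if $2\delta^*(\frac{l+l^*}2,A)=\delta^*(l,A)+\delta^*(l^*,A)$. So the hypothesis involves only the restriction of the support function to $Q$. We use induction on $\dim Q$, the case of a point being trivial.

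Fix $l^*\in Q$, put $G:=Y(l^*,A)$, and take a closed cube $W\subset U$ centered at $l^*$. The support functions of $A$ and $G$ agree on the polytope $Q\cap W$. Hence the hypothesis holds for $G$ on each facet of $Q\cap W$. By induction there is a finite $P^*\subset G$ whose support function equals that of $A$ on all these facets.

Each $l\in Q\cap W$ lies on a segment from $l^*$ to a point $l'$ of a facet. A point of $P^*$ which maximizes $l'$ over $A$ also maximizes $l^*$, and therefore $l$. Thus $\delta^*(\cdot,P^*)=\delta^*(\cdot,A)$ on $Q\cap W$. Finitely many such cubes cover $Q$. $\square$

The second lemma rests on the familiar extraction of successive limiting directions from a sequence.

**Lemma 3.7.** *Every sequence in $\mathbb R^m$ has a subsequence $(a_j)$ for which there are radii $r_j>0$ such that each hyperplane either contains all $a_j$ or meets only finitely many of the balls $\mathcal B(a_j,r_j)$.*

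*Proof.* We claim that every sequence in a subspace $W\subset\mathbb R^{m+1}$ has a subsequence $(z_j)$, with numbers $r_j>0$, such that each $w\in\mathbb R^{m+1}$ satisfies either $w^\top z_j=0$ for all $j$, or $|w^\top z_j|>r_j$ for all large $j$.

We use induction on $\dim W$. If infinitely many terms vanish, we keep those. Otherwise we may assume $z_j\ne0$ and $z_j/\|z_j\|\to v$. Apply the induction hypothesis to $z_j':=z_j-(v^\top z_j)v\in W\cap v^\perp$. It gives a subsequence and numbers $r_j'$, and we put $r_j:=\min\{r'_j,\|z_j\|/j\}$. If $w^\top v\ne0$, then $|w^\top z_j|>\|z_j\|/j$ for large $j$. If $w^\top v=0$, then $w^\top z_j=w^\top z_j'$. This proves the claim.

Apply it to $z_j:=(a_j,1)$. For a unit vector $v$, the distance from $a_j$ to the hyperplane $\{y\mid v^\top y=\beta\}$ equals $|w^\top z_j|$ with $w=(v,-\beta)$. $\square$

**Theorem 3.8.** *Suppose that $A\in\mathcal C(\mathbb R^m)$ is not $\diamond$-polyhedral.*

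(a) *If $C$ is polyhedral, then $A$ has a strong $\diamond$-invisible deformation.*

(b) *If $\diamond\in\{\ell,u\}$, then $A$ has a $\diamond$-invisible deformation, whether or not $C$ is polyhedral.*

*Proof.* A strong $\ell$- or $u$-invisible deformation is also a strong $s$-invisible deformation. So let $\diamond\in\{\ell,u\}$. We construct $\gamma>0$, numbers $0<t_{j+1}\le t_j/2$, and sets $A_j\in\mathcal C(\mathbb R^m)$, contained in $A$ for $\diamond=\ell$ and containing $A$ for $\diamond=u$, such that
$$\Delta_\diamond(A_j,A)\ge\gamma t_j,\qquad\delta^*(l,A_j)=\delta^*(l,A)+o(t_j)\quad\text{for each }l\in\mathcal T_\diamond.\tag{8}$$
In case (a) we also arrange that
$$d_H(A_j,A)=O(t_j),\qquad\operatorname{St}(Y(l,A_j))=\operatorname{St}(Y(l,A))+o(t_j)\quad\text{for each }l\ne0.\tag{9}$$

To see that this suffices, put $H_0(0):=A$, $H_0(t):=A_1$ for $t\ge t_1$, and
$$H_0(t):=(1-\tau)A_{j+1}+\tau A_j\quad\text{for }t=(1-\tau)t_{j+1}+\tau t_j,\ \tau\in[0,1].$$
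All $\varphi_{A_j,A}$ are nonnegative on $\mathcal T_\diamond$, so
$$\Delta_\diamond(H_0(t),A)\ge\gamma\max\{(1-\tau)t_{j+1},\tau t_j\}\ge\gamma t/2.$$
The errors in (8) and (9) combine to $(1-\tau)o(t_{j+1})+\tau o(t_j)=o(t)$. Under (9) the slopes $d_H(A_j,A_{j+1})/(t_j-t_{j+1})$ are bounded, so $H_0$ is Lipschitz. Hence $H(t):=H_0(2t/\gamma)$ is the required deformation.

(a) Here $\mathcal T_\diamond$ is a polytope. By Lemmas 2.2 and 3.6 there are $l_j\to l^*$ in $\mathcal T_\diamond$ with $Y(l_j,A)\cap Y(l^*,A)=\emptyset$. This means $\delta^*(l_j,A)>\delta^*(l_j,Y(l^*,A))$, which is an open condition on $l_j$. After a small perturbation we may therefore assume that
$$Y(l_j,A)=\{a_j\},\qquad a_j\notin Y(l^*,A).$$
Pass to a subsequence as in Lemma 3.7 and call its first point $b$. Then
$$l_j^\top(a_j-b)\to\delta^*(l^*,A)-(l^*)^\top b>0.$$
After discarding finitely many indices and renumbering, we have $l_j^\top(a_j-b)\ge\gamma>0$ for all $j$. In particular $a_1\ne b$. Put $X:=\{b,a_1,a_2,\dots\}$. Every hyperplane either contains $X$ or meets only finitely many of the balls $\mathcal B(a_j,r_j)$.

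Let $p_j:=a_j+t_j(a_j-b)$. For any $G\in\mathcal C(\mathbb R^m)$ with $X\subset G\subset A$, define
$$G_j:=\begin{cases}\{y\in G\mid l_j^\top y\le l_j^\top a_j-\gamma t_j\}&\text{if }\diamond=\ell,\\ \operatorname{co}(G\cup\{p_j\})&\text{if }\diamond=u.\end{cases}$$
For $G=A$ this defines $A_j$. We choose $t_j\in(0,1)$ with $t_{j+1}\le t_j/2$ so small that $A\setminus A_j\subset\mathcal B(a_j,r_j)$ for $\diamond=\ell$, and $p_j\in\mathcal B(a_j,r_j)$ for $\diamond=u$. The former is possible because $a_j$ is the only maximizer of $l_j$ on the compact set $A$. Evaluation at $l_j$ gives the inequality in (8).

The sets $G_j$ have two properties. First,
$$d_H(G_j,G)\le t_j\operatorname{diam}A.\tag{10}$$
This is clear for $\diamond=u$. For $\diamond=\ell$ it follows from $(1-t_j)G+t_jb\subset G_j\subset G$. Second, if the supporting hyperplane of $G$ with outer normal $v$ does not contain $X$, then
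$$Y(v,G_j)=Y(v,G)\quad\text{for all large }j.\tag{11}$$
Indeed, for large $j$ the ball $\mathcal B(a_j,r_j)$ misses this hyperplane, and so $v^\top y<\delta^*(v,G)$ on the ball. The ball contains all removed points, respectively the point $p_j$.

Now fix $l\ne0$. If the supporting hyperplane of $A$ with normal $l$ does not contain $X$, then $Y(l,A_j)=Y(l,A)$ for large $j$ by (11). Otherwise $G:=Y(l,A)$ contains $X$, and $Y(l,A_j)=G_j$. For $\diamond=\ell$ this holds because $G_j=G\cap A_j$ is nonempty, and for $\diamond=u$ because $p_j$ lies in the hyperplane. By (1),
$$\frac{\operatorname{St}(G_j)-\operatorname{St}(G)}{t_j}=\frac1{\mathcal V_m}\int_{S_{m-1}}\frac{\delta^*(v,G_j)-\delta^*(v,G)}{t_j}\,v\,dv.$$
The integrands are uniformly bounded by (10). By (11) they vanish eventually at each $v$ with $v^\top(a_1-b)\ne0$, that is, almost everywhere. Dominated convergence proves (9), and the second part of (8) follows from it.

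(b) Let $\diamond=\ell$. Infinitely many points are exposed by directions in $\mathcal T_\ell$. Otherwise, since the exposing directions are dense, Lemma 2.2(a) would make $A$ $\ell$-polyhedral. So we can choose $l_j\in\mathcal T_\ell$ with $Y(l_j,A)=\{a_j\}$ and pairwise disjoint balls $\mathcal B(a_j,r_j)$. Put
$$A_j:=\{y\in A\mid l_j^\top y\le l_j^\top a_j-t_j\},$$
with $t_j$ so small that $A\setminus A_j\subset\mathcal B(a_j,r_j)$. Each point of $A$ belongs to all but at most one of the $A_j$. Hence (8) holds with $\gamma=1$.

Let $\diamond=u$. By (a) we may assume that $C$ is not polyhedral. Then $\mathcal T_u$ is not a polytope, so by Straszewicz's theorem it has infinitely many exposed points. Choose such points $l_j$ with pairwise disjoint open neighborhoods $U_j$. Affine functions on $\mathcal T_u$ are restrictions of linear ones, so there are vectors $c_j$ with $l_j^\top c_j=0<l^\top c_j$ for $l\in\mathcal T_u\setminus\{l_j\}$. Take $a_j\in Y(l_j,A)$ and $t_j\le\min_{l\in\mathcal T_u\setminus U_j}l^\top c_j$, and put
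$$A_j:=\operatorname{co}(A\cup\{a_j-c_j+t_je\}).$$
Then $\varphi_{A_j,A}(l_j)=t_j$, and $\varphi_{A_j,A}=0$ on $\mathcal T_u\setminus U_j$. Again (8) holds with $\gamma=1$. $\square$

## 4 Optimality conditions for set optimization

**Assumption 2.** *Let Assumption 1 hold, let $\hat S\subset\mathbb R^n$ be open, let $\bar x\in S\subset\hat S$, and let $F\colon\hat S\rightrightarrows\mathbb R^m$ have values in $\mathcal C(\mathbb R^m)$.*

We consider the problem
$$\min_{x\in S}F(x).\tag{SOP}$$
The point $\bar x$ is a *minimal solution* w.r.t. $\preceq_\diamond$ if $x\in S$ and $F(x)\preceq_\diamond F(\bar x)$ imply $F(\bar x)\preceq_\diamond F(x)$. It is a *local minimal solution* if this holds for all $x\in S$ near $\bar x$. By (2), a local minimal solution satisfies
$$\Delta_\diamond(F(x),F(\bar x))\ge0\quad\text{for all }x\in S\text{ near }\bar x.\tag{12}$$
Conversely, strict inequality for $x\ne\bar x$ implies local minimality, and we then call $\bar x$ a *strict* local minimal solution.

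A *feasible sequence* is a sequence $(x_j,\lambda_j)$ in $S\times(0,1]$ which converges to $(\bar x,0)$. The basic example is $x_j=\bar x+\lambda_jd$. With a feasible sequence we associate
$$q_j(l):=\operatorname{sign}(l)\,\frac{\delta^*(l,F(x_j))-\delta^*(l,F(\bar x))}{\lambda_j},\qquad \rho_j:=\frac{\Delta_\diamond(F(x_j),F(\bar x))}{\lambda_j}=\max_{\mathcal T_\diamond}q_j.$$
By (3), $-\rho_j$ is the exact rate at which $F(x_j)$ improves on $F(\bar x)$.

### 4.1 An optimality condition based on finite test sets

Choose $R$ such that $F(\bar x)\subset Z$. Fix a function $k\colon(0,1]\to\mathbb N$ with $k(\lambda)\to\infty$ as $\lambda\to0^+$. It may grow arbitrarily slowly.

**Theorem 4.1.** *Let Assumption 2 be fulfilled. There are sets $\mathcal L_\lambda\subset\mathcal T_\diamond$, $\lambda\in(0,1]$, which depend on $F$ only through $F(\bar x)$, with*
$$|\mathcal L_\lambda|\le(16mk(\lambda))^{m-1}N_\diamond\Big(F(\bar x),\frac\lambda{k(\lambda)}\Big)\le c(C,e,R)\Big(\frac{k(\lambda)^3}\lambda\Big)^{(m-1)/2}\tag{13}$$
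*and with the following property. Let $(x_j,\lambda_j)$ be a feasible sequence such that the sets $F(x_j)$ are admissible and the numbers $\max_{\mathcal L_{\lambda_j}}|q_j|$ are bounded. Then*
$$\rho_j-\max_{\mathcal L_{\lambda_j}}q_j\to0.\tag{14}$$
*If, moreover, $\bar x$ is a local minimal solution of (SOP) w.r.t. $\preceq_\diamond$, then*
$$\liminf_{j\to\infty}\ \max_{\mathcal L_{\lambda_j}}q_j\ge0.\tag{15}$$
*In that case every upper semicontinuous $g\colon\mathcal T_\diamond\to\mathbb R$ with $\limsup_j\max_{\mathcal L_{\lambda_j}}(q_j-g)\le0$ satisfies $g(l)\ge0$ for some $l\in\mathcal T_\diamond$.*

*Proof.* Let $\mathcal L_\lambda$ be the set of Theorem 3.4(a) for $A=F(\bar x)$, $k=k(\lambda)$ and $\varepsilon=\lambda/k(\lambda)$. Lemma 3.2 gives (13). If $|q_j|\le K$ on $\mathcal L_{\lambda_j}$, then (7) yields
$$0\le\rho_j-\max_{\mathcal L_{\lambda_j}}q_j\le\frac{2+2K}{k(\lambda_j)}.$$
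This proves (14), and (15) follows from (12). Finally, (15) gives $\sup g\ge0$, and the supremum is attained because $\mathcal T_\diamond$ is compact. $\square$

The next result shows that test sets of roughly this size are unavoidable.

**Proposition 4.2.** *Let $A\in\mathcal C(\mathbb R^m)$, $A\subset Z$ and $\eta>0$, and let $\lambda_j\in(0,1]$ decrease strictly to $0$. Let $L_j\subset\mathcal T_\diamond$ be nonempty with $|L_j|<N_\diamond(A,\eta\lambda_j)$, where $N_\ell$ replaces $N_s$ if $\diamond=s$. Then there is a map $F\colon\mathbb R\to\mathcal C(\mathbb R^m)$ with values contained in $Z$ and $F(0)=A$ such that $0$ is a minimal solution on $S=[0,1]$, while the quotients for $x_j=\lambda_j$ satisfy $q_j=-\eta$ on $L_j$.*

*Proof.* Take $B_j$ from Theorem 3.4(b) with $L=L_j$ and $\varepsilon=\eta\lambda_j$. Put $F(\lambda_j):=B_j-\eta\lambda_je$, and $F(x):=A+xe$ for all other $x$. Then $q_j=-\eta$ on $L_j$, and $\Delta_\diamond(F(x),A)>0$ for all $x\in(0,1]$. $\square$

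For $\diamond\in\{\ell,u\}$ and every value $A$, the two bounds thus agree up to arbitrarily slowly growing factors in the count and in the accuracy. By Lemma 3.2, the exponent $(m-1)/2$ of $1/\lambda$ in (13) is optimal for all three relations.

### 4.2 Optimality conditions based on pointwise derivatives

Let $F(\bar x)$ be $\diamond$-polyhedral. We call $\mathcal D\subset\mathcal T_\diamond$ *determining* if it contains a dense subset of $\mathcal T_\ell$ when $\diamond\in\{\ell,s\}$, and contains the finite set $E(F(\bar x))$ when $\diamond\in\{u,s\}$. In particular, $\mathcal T_\diamond$ is determining.

**Theorem 4.3.** *Let Assumption 2 be fulfilled, let $F(\bar x)$ be $\diamond$-polyhedral, and let $\mathcal D$ be determining. Let $(x_j,\lambda_j)$ be a feasible sequence such that $\inf_jq_j(l)>-\infty$ for each $l\in\mathcal D\cap\mathcal T_\ell$. Then*
$$\limsup_{j\to\infty}\rho_j=\sup_{l\in\mathcal D}\ \limsup_{j\to\infty}q_j(l).\tag{16}$$
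*If $q_j$ converges pointwise on $\mathcal D$, both upper limits are limits. If $\bar x$ is a local minimal solution of (SOP) w.r.t. $\preceq_\diamond$, the right-hand side of (16) is nonnegative.*

*Proof.* Denote the right-hand side by $\kappa$. The inequality "$\ge$" is obvious, so assume $\kappa<\infty$. For $\diamond\in\{u,s\}$, Lemma 2.2(c) expresses $\max_{\mathcal T_u}q_j$ as a maximum over a fixed finite subset of $\mathcal D$. Hence its upper limit is at most $\kappa$.

For $\diamond\in\{\ell,s\}$, take $P$ from Lemma 2.2(a) and let $Q$ be one of its cells. Each $q_j$ is concave on $Q$, and $\mathcal D\cap Q$ is dense in $Q$. Let $V$ and $L_k$ be given by Lemma 3.3. The number $K:=\inf_j\min_Vq_j$ is finite and independent of $k$. As $L_k$ is finite, (6) gives
$$\limsup_{j\to\infty}\max_Qq_j\le\Big(1+\frac1k\Big)\kappa-\frac Kk.$$
Letting $k\to\infty$ for each of the finitely many cells proves (16). Under pointwise convergence we also have $\liminf_j\rho_j\ge\kappa$. The last assertion follows from (12). $\square$

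For $d\in\mathbb R^n$ we write
$$g_d(l):=\operatorname{sign}(l)\lim_{\lambda\to0^+}\frac{\delta^*(l,F(\bar x+\lambda d))-\delta^*(l,F(\bar x))}\lambda$$
whenever this limit exists in $\mathbb R$. We can now characterize the values at which these derivatives give a necessary condition.

**Theorem 4.4.** *Let $\diamond\in\{\ell,u\}$, or let $\diamond=s$ and $C$ be polyhedral. For $A\in\mathcal C(\mathbb R^m)$ the following statements are equivalent.*

(i) *$A$ is $\diamond$-polyhedral.*

(ii) *Whenever Assumption 2 holds, $\bar x$ is a local minimal solution w.r.t. $\preceq_\diamond$ with $F(\bar x)=A$, $\bar x+\lambda d\in S$ for all small $\lambda>0$, and $g_d$ exists on $\mathcal T_\diamond$, one has*
$$\sup_{l\in\mathcal T_\diamond}g_d(l)\ge0.\tag{17}$$

*Proof.* Theorem 4.3 shows that (i) implies (ii). If (i) fails, take $H$ from Theorem 3.8 and put
$$F(x):=H(2|x|)-xe,\qquad \hat S:=\mathbb R,\quad S:=[0,1],\quad\bar x:=0.\tag{18}$$
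Then $\Delta_\diamond(F(x),A)\ge x$ for small $x>0$, so $0$ is a strict local minimal solution. However, $g_1\equiv-1$. $\square$

For polyhedral cones the failure is more serious. No necessary condition which uses only $F(\bar x)$ and the pointwise derivatives of support values and Steiner points can exclude a point with a non-polyhedral value, even within the class of Lipschitz maps.

**Theorem 4.5.** *Let Assumption 2 be fulfilled, let $C$ be polyhedral, and let $F$ be Lipschitz near $\bar x$. Suppose that $F(\bar x)$ is not $\diamond$-polyhedral. Then there is a Lipschitz map $\tilde F$ from a neighborhood of $\bar x$ to $\mathcal C(\mathbb R^m)$ with $\tilde F(\bar x)=F(\bar x)$ and the following properties.*

(a) *For all $l\ne0$ and $d\in\mathbb R^n$, the derivative of $\operatorname{St}(Y(l,\tilde F(\cdot)))$ at $\bar x$ in direction $d$ exists if and only if that of $\operatorname{St}(Y(l,F(\cdot)))$ does, and then they coincide. The same holds for the support functions.*

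(b) *$\Delta_\diamond(\tilde F(x),\tilde F(\bar x))\ge\|x-\bar x\|$ for all $x$ near $\bar x$. In particular, $\bar x$ is a strict local minimal solution for $\tilde F$.*

*Proof.* Choose $K\ge0$ with $|\varphi_{F(x),F(\bar x)}|\le K\|x-\bar x\|$ on $\mathcal T_\diamond$ for $x$ near $\bar x$. Let $H$ be a strong $\diamond$-invisible deformation of $F(\bar x)$, and put
$$\tilde F(x):=\tfrac12F(2x-\bar x)+\tfrac12H\big(2(K+1)\|x-\bar x\|\big).$$
This map is Lipschitz, and $\tilde F(\bar x)=F(\bar x)$ by convexity. Steiner points of faces and support functions preserve Minkowski combinations. So for fixed $l$ and $d$, the difference quotient for $\tilde F$ at step $\lambda$ equals that for $F$ at step $2\lambda$, up to $o(1)$. This proves (a). For $x$ near $\bar x$ we have
$$\Delta_\diamond(\tilde F(x),F(\bar x))\ge-K\|x-\bar x\|+(K+1)\|x-\bar x\|,$$
which is (b). $\square$

*Remark 1.* If $C$ is not polyhedral, then no set is $u$-polyhedral. Nevertheless, (16) holds with $\mathcal D=\mathcal T_\diamond$, for every $C$ and all three relations, if $F(\bar x)$ is a polytope and $d_H(F(x_j),F(\bar x))=O(\lambda_j)$.

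Only $\mathcal T_u$ needs a further argument. Pass to a subsequence which realizes $\limsup_j\max_{\mathcal T_u}q_j$ and along which maximizers $l_j\in\mathcal T_u$ converge to some $l^*$ and lie in the normal cone $N$ of one vertex. Since $N$ is polyhedral, we can write $l_j=(1-\theta_j)l^*+\theta_jl_j'$ with $0\le\theta_j\to0$ and bounded $l'_j\in N$. The difference quotients of the support functions are convex on $N$ and uniformly bounded on bounded sets. Hence $q_j(l_j)\le q_j(l^*)+o(1)$.

At polyhedral values we also obtain matching necessary and sufficient conditions for arbitrary feasible sets. Let $T(S,\bar x)$ denote the contingent cone.

**Corollary 4.6.** *Let Assumption 2 be fulfilled, let $\bar x$ not be isolated in $S$, let $F(\bar x)$ be $\diamond$-polyhedral, and let $\mathcal D$ be determining. Suppose that $\delta^*(l,F(\cdot))$ is Hadamard directionally differentiable at $\bar x$ for each $l\in\mathcal D$. Then*
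$$\liminf_{x\to\bar x,\ x\in S\setminus\{\bar x\}}\frac{\Delta_\diamond(F(x),F(\bar x))}{\|x-\bar x\|}=\min_{d\in T(S,\bar x),\ \|d\|=1}\ \sup_{l\in\mathcal D}g_d(l).$$
*Nonnegativity of this number is necessary, and positivity is sufficient, for local minimality.*

*Proof.* Let $x_j\to\bar x$ in $S\setminus\{\bar x\}$, put $\lambda_j:=\|x_j-\bar x\|$, and suppose $(x_j-\bar x)/\lambda_j\to d$. Then $q_j\to g_d$ pointwise on $\mathcal D$, and Theorem 4.3 gives $\rho_j\to\sup_{\mathcal D}g_d$. Every unit vector in $T(S,\bar x)$ arises in this way. A sequence realizing the lower limit has a subsequence of this kind. $\square$

For the $\ell$-less relation, two-sided derivatives lead to a multiplier rule. Differentiability of the Steiner points inside the cells is then a conclusion rather than an assumption. The proof uses that a two-sided derivative of support functions is linear on normal cones; for uniform derivatives this also appears in [21].

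**Corollary 4.7.** *Let Assumption 2 be fulfilled, let $S$ be convex, and let $\bar x$ be a local minimal solution w.r.t. $\preceq_\ell$. Let $F(\bar x)$ be $\ell$-polyhedral, and let $Q_1,\dots,Q_p$ be the cells of a set $P$ as in Lemma 2.2(a). Suppose that $\delta^*(l,F(\cdot))$ is Gâteaux differentiable at $\bar x$ for all $l$ in a dense subset of $\mathcal T_\ell$.*

*Then there are matrices $M_i\in\mathbb R^{m\times n}$ such that $\operatorname{St}(Y(l,F(\cdot)))$ has the Gâteaux derivative $M_i$ at $\bar x$ for all $l$ in the relative interior of $Q_i$. Moreover, there are $l_i\in Q_i$ and $\mu_i\ge0$ with $\sum_i\mu_i=1$ and*
$$\sum_{i=1}^p\mu_i\,l_i^\top M_i(x-\bar x)\le0\quad\text{for all }x\in S.$$

*Proof.* Let $O_i$ be the open convex cone generated by the relative interior of $Q_i$. On $O_i$ we have $Y(l,F(\bar x))=\{a_i\}$ for some $a_i\in P$. There the difference quotient of the support functions in direction $d$ is the support function of $K_\lambda:=(F(\bar x+\lambda d)-a_i)/\lambda$.

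Finite convex functions which converge to finite limits on a dense subset of an open convex set converge on the whole set to a finite convex function [18, Theorem 10.8]. Call the limit $f_d$. By density and continuity it is linear in $d$. Thus $f_d$ and $-f_d=f_{-d}$ are both convex and positively homogeneous, and so $f_d(l)=l^\top M_id$ on $O_i$. By [18, Theorem 24.5], the subdifferentials $Y(l,K_\lambda)$ eventually lie in any neighborhood of $\partial f_d(l)=\{M_id\}$. This proves the first assertion.

Let $W:=\operatorname{co}\bigcup_iM_i^\top Q_i$, which is compact. The relative interiors of the cells form a determining set, so Theorem 4.3 gives $\min_{w\in W}w^\top(x-\bar x)\le0$ for all $x\in S$. If $W$ missed the normal cone of $S$ at $\bar x$, strict separation would give $d\in\operatorname{cl}\operatorname{cone}(S-\bar x)$ with $\min_{w\in W}w^\top d>0$. This is impossible by continuity and homogeneity. A common point of $W$ and the normal cone yields the multipliers. $\square$

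**Example 4.8.** Let $C=\mathbb R^2_+$, $e=(1,1)^\top$, $S=[0,\frac12]$, $\bar x=0$, $\diamond=\ell$ and $\alpha\in[0,1)$. Define
$$F(x):=\operatorname{co}\big\{(-x,1+x)^\top+(2x^2-\alpha x)e,\ (1,0)^\top-xe\big\}.$$
The elements of $\mathcal T_\ell$ are $l_\sigma=-\frac12(1+\sigma,1-\sigma)^\top$ with $|\sigma|\le1$, and
$$-\delta^*(l_\sigma,F(x))=\min\Big\{\frac{1-\sigma}2-(\sigma+\alpha)x+2x^2,\ \frac{1+\sigma}2-x\Big\}.$$
Hence $g_1(l_\sigma)=-1$ for $\sigma\le0$, and $g_1(l_\sigma)=-\sigma-\alpha$ for $\sigma>0$. This function is discontinuous, so not even the quotients of the support functions converge uniformly. In particular, [4, Theorem 4.14] does not apply.

For $\alpha>0$ we have $\sup g_1=-\alpha<0$, and Theorem 4.3 shows that $0$ is not locally minimal. For $\alpha=0$, $x\in(0,\frac12]$ and $\sigma=3x/2$ we get $\varphi_{F(x),F(0)}(l_\sigma)=x^2/2>0$. So $0$ is a minimal solution, although $g_1(l)<0$ for every $l$. The supremum in (17) can therefore not be replaced by a maximum.

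### 4.3 Relation to the derivatives of Baier, Eichfelder and Gerlach and of Jahn

In [4], the map $F$ is called $\mathcal{GS}_\diamond$-directionally differentiable at $\bar x$ in direction $d$ if
$$\frac1\lambda\big(\operatorname{St}(Y(l,F(\bar x+\lambda d)))-\operatorname{St}(Y(l,F(\bar x)))\big)$$
converges as $\lambda\to0^+$, uniformly in $l\in\mathcal T_\diamond$, to a bounded family $DF^{\mathcal{GS}}_\diamond(\bar x;d)(l)$.

Suppose that this holds along a feasible ray at a minimal solution. The Steiner points stay bounded, so the sets $F(\bar x+\lambda d)$ are admissible for large $R$ and small $\lambda$. The quotients $q_j$ converge uniformly to
$$g(l):=\operatorname{sign}(l)\,l^\top DF^{\mathcal{GS}}_\diamond(\bar x;d)(l),$$
which is therefore continuous. Theorem 4.1 gives an $l$ with $g(l)\ge0$, and this is the conclusion of [4, Theorem 4.14].

By [4, Theorem 4.11], $\mathcal{GS}_\diamond$-differentiability consists of two requirements: pointwise differentiability of the Steiner points with bounded derivatives, and uniformity. Let $C$ be polyhedral. Then the first requirement alone guarantees (17) exactly at the $\diamond$-polyhedral values. Indeed, it implies that $g_d$ exists, and with a strong deformation in (18) every Steiner point has the derivative $-e$.

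Jahn's derivative [3] is the set of pointwise derivatives of the supporting points of strictly convex values. The following explicit example shows that, in this setting too, the optimality condition itself fails without uniformity.

**Example 4.9.** Let $C$, $e$, $S$ and $\bar x$ be as in Example 4.8, and let $\hat S=(-1,1)$. Put $v_\theta:=(\cos\theta,\sin\theta)^\top$, $z:=\sin(\theta-\pi/4)$, $h(0,\theta):=r$, and
$$h(x,\theta):=r+\frac{4x^2z^2}{x^2+z^4}=r+4|x|\,\omega\Big(\frac z{\sqrt{|x|}}\Big)\quad\text{for }x\ne0,\qquad\omega(\tau):=\frac{\tau^2}{1+\tau^4}.$$
As $\omega'$ and $\omega''$ are bounded, $\partial_\theta^2h$ is bounded independently of $x\in\hat S$. For large $r$ we thus have $h+\partial^2_\theta h>0$. Then $h(x,\cdot)$ is the support function of a smooth strictly convex set $G(x)$, with supporting points $hv_\theta+\partial_\theta h\,v_{\theta+\pi/2}$.

Let $F(x):=G(x)-xe$. For fixed $\theta$, both $h-r$ and $\partial_\theta h$ are $O(x^2)$. So every supporting point of $F$ has the derivative $-e$ at $0$, exactly as for the descending translation $F(0)-xe$. On the other hand, for $x\in(0,\frac12]$ there is $\theta\in[0,\pi/2]$ with $z^2=x$, and then
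$$\delta^*(v_\theta,F(x))-\delta^*(v_\theta,F(0))\ge(2-\sqrt2)x>0.$$
Hence $0$ is a minimal solution w.r.t. $\preceq_u$ and $\preceq_s$.

The identities (14) and (16) show that, under their respective hypotheses, our conditions detect every feasible sequence along which $F$ descends at a linear rate. Unlike [8], we rely on convex compact values in a finite-dimensional space. One case of the classification remains open: for the set less relation with a non-polyhedral cone we have the sufficient condition of Remark 1, but no characterization.
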